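\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\width}{\operatorname{width}}

\title{Training Linear Networks Is Fixed-Parameter Tractable in the Input and Output Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the training of linear neural networks whose architecture is an arbitrary directed acyclic graph with $p$ inputs and $q$ outputs. The problem is $\exists\R$-complete in general, and polynomial-time algorithms were known only for restricted architectures. We settle the fixed-dimension case: for all fixed $p$ and $q$, training under the squared loss takes deterministic polynomial time on every architecture. Moreover, a randomized algorithm computes the optimal loss exactly, together with weights within $\varepsilon$ of it, in time $f(pq)$ times a polynomial of fixed degree in the input length and $\log(1/\varepsilon)$. Two structural results underlie the algorithms. Every map computed by a linear network is computed by a subnetwork whose number of effective weights is bounded in terms of $pq$ alone. A single such subnetwork approximates all these maps arbitrarily well, and it can be found in randomized polynomial time without access to the data. Both dimensions must be bounded: with three inputs, or with three outputs, approximating the optimal loss within an additive constant is NP-hard.
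\end{abstract}

\noindent\textbf{Keywords:} Linear networks; empirical risk minimization; fixed-parameter tractability; pruning; time-expanded graphs; network coding

\section{Introduction}
\label{sec:intro}
Linear networks are a basic model in the theory of deep learning. When consecutive layers are fully connected, the network computes exactly the matrices whose rank is at most the size of its narrowest layer, and training amounts to reduced-rank regression~\cite{baldi}. With sparse connections and skip connections this description fails. Deciding whether a linear network can fit its data is then $\exists\R$-complete, that is, as hard as solving arbitrary systems of real polynomial equations~\cite{akm}.

A standard question about a hard training problem is whether it becomes easy when the dimension of the data is fixed. For ReLU networks, Arora et al.~\cite{arora} asked whether training can be polynomial in the number of neurons in this regime. The answer is negative unless $\mathrm{P}=\mathrm{NP}$: the problem is NP-hard with two inputs and one output~\cite{froese}, and $\exists\R$-complete with two inputs and two outputs~\cite{bertschinger}. For linear networks, Brand, Ganian and Rocton~\cite{bgr} gave polynomial-time algorithms for architectures of fixed size and for architectures that satisfy a data-throughput condition. To our knowledge, the fixed-dimension question for arbitrary linear architectures has remained open. We answer it positively.

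\paragraph{Why a new argument is needed.}
A network with $p$ inputs and $q$ outputs computes a matrix with only $pq$ entries. However, these entries are polynomials of unbounded degree in an unbounded number of weights, and general algorithms of real algebraic geometry take time exponential in that number. Dynamic programming over the layers meets a different obstacle. Its states are sets of real matrices, and even if every layer is narrow, their descriptions could become more complicated with every additional layer. We therefore have to bound the useful depth of a network as well as its useful width.

\paragraph{Structural results.}
A path of neurons that each have one incoming and one outgoing edge acts as a single weight; we call a maximal such path a \emph{thread}. We prove that every matrix computed by a network is computed by a subnetwork with at most
\[
 \kappa(pq)=2^{O((pq)^2\log(2pq))}
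\]
threads, regardless of the size and depth of the network (Theorem~\ref{thm:exactcore}). This holds over every field, and the subnetwork may depend on the matrix. Over the reals, one subnetwork with at most $\kappa(pq)$ threads approximates all the matrices arbitrarily well, and we find it in randomized polynomial time (Theorem~\ref{thm:onecore}).

\paragraph{Training.}
On a subnetwork with few threads, the loss is a polynomial in few variables. This gives a randomized algorithm that computes the infimum of the loss, and weights within any given $\varepsilon$ of it, and is fixed-parameter tractable in $pq$ (Theorem~\ref{thm:fpt}). The infimum need not be attained. A second, deterministic algorithm decides whether a given loss is attainable, in polynomial time for every fixed $p$ and $q$ (Theorem~\ref{thm:decision}). Bounding only one of the two dimensions leaves both problems NP-hard (Theorem~\ref{thm:hard}).

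\paragraph{Techniques.}
If no path uses two edges of a given set, then the computed matrix is an affine function of their weights. Hence one of any $pq+1$ such edges is redundant, and the network can be made narrow. In a narrow network with many threads, we locate a long stretch that carries $r$ disjoint paths, has a separator of size $r$ near each end, and repeatedly connects the paths to one another. Between the separators, any choice of weights contributes an $r\times r$ matrix. The connections are numerous enough to rebuild that matrix by Gaussian elimination with an edge to spare.

\paragraph{Related work.}
Abrahamsen, Kleist and Miltzow~\cite{akm} proved $\exists\R$-completeness of exact fitting, with an unbounded number of inputs. Le, Riccietti and Gribonval~\cite{le} proved NP-hardness for two layers with prescribed supports, and showed that an optimum may fail to exist.

The closest techniques come from network coding, where one asks whether a linear network over a finite field computes a prescribed matrix. Iwama et al.~\cite{iwama} solve the problem for a fixed number of source--sink pairs over a field of \emph{fixed size}, extending the approach of Fortune, Hopcroft and Wyllie~\cite{fhw} to disjoint paths. Our bounds do not depend on the field, which is what allows real weights. Langberg, Sprintson and Bruck~\cite{lsb} bound the number of encoding nodes independently of the network size for multicast, where feasibility is a max-flow condition.

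We use several further ideas from earlier work. Finding irrelevant parts of a graph by randomized linear algebra is the method of Kratsch and Wahlstr\"om~\cite{kw}. Passing to a stretch on which the number of disjoint paths is constant is familiar from linked tree-decompositions~\cite{thomas}. We lay the network out as a time-expanded graph along a topological order, with holding edges; Nikolidaki~\cite{nikolidaki} uses such an embedding for multi-commodity flow.

\paragraph{Organization.}
Section~\ref{sec:background} collects the tools, and Section~\ref{sec:problem} defines the problems. Section~\ref{sec:hard} shows that both dimensions must be bounded. Sections~\ref{sec:width} and~\ref{sec:depth} reduce the width and the depth, and Section~\ref{sec:cores} derives the structural theorems. Section~\ref{sec:algorithm} gives the training algorithms and two open problems, followed by conclusions in Section~\ref{sec:conclusions}.

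\section{Background}
\label{sec:background}
This section states the classical results that the proofs use. Paths are directed, and $[r]=\{1,\ldots,r\}$.

\subsection{Disjoint Paths and Antichains}
By Menger's theorem, the maximum number of vertex-disjoint paths from one vertex set to another equals the minimum size of a vertex set that meets all such paths. A maximum family is found by one flow computation. An \emph{antichain} of an acyclic digraph is a set of \emph{edges} no two of which lie on a common path. A largest antichain of any finite partial order, and hence of an acyclic digraph, can be found in polynomial time by bipartite matching~\cite{fulkerson}.

\subsection{Polynomials}
A non-zero real polynomial of degree at most $d$ vanishes with probability at most $d/\Lambda$ when its arguments are drawn independently and uniformly from $[\Lambda]$~\cite{schwartz}. We also need the following consequences of cylindrical algebraic decomposition. Real algebraic numbers are represented by a polynomial and an isolating interval.

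\begin{proposition}[Optimization in few variables~\cite{collins,bpr}]
\label{prop:cad}
There is a computable function $g$ with the following property. Let $P\in\mathbb{Q}[z_1,\ldots,z_k]$ be non-negative on $\R^k$ and of degree at most $d$. Let $\gamma\in\mathbb{Q}$, and let $\beta$ bound the bit lengths of $\gamma$ and of the coefficients of $P$. In time $g(k,d)\beta^{O(1)}$, with an absolute constant in the exponent, one can
\begin{enumerate}
 \item[(a)] compute the algebraic number $\inf_{z\in\R^k}P(z)$;
 \item[(b)] decide whether $P(z)\le\gamma$ has a real solution, and if so find an algebraic one;
 \item[(c)] find a rational solution of $P(z)<\gamma$ if a real one exists.
\end{enumerate}
\end{proposition}

\subsection{Elementary Operations along a Digraph}
Let $\F$ be a field and $\Gamma$ a digraph on $[r]$ without loops. A \emph{$\Gamma$-operation} on $\F^r$ is either multiplication by a diagonal matrix, possibly singular, or an addition $x_j\gets x_j+cx_i$, where $(i,j)$ is an arc of $\Gamma$ and $c\in\F$. The next lemma uses the standard way of adding along a path; see~\cite{kutin} for the binary case.

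\begin{lemma}[Bounded generation]
\label{lem:generation}
If $\Gamma$ is strongly connected, then every matrix in $\F^{r\times r}$ is a product of at most $8r^3$ $\Gamma$-operations.
\end{lemma}
\begin{proof}
Let $i\ne j$, and let $i=i_0,i_1,\ldots,i_k=j$ be a simple path in $\Gamma$. For $l=1,\ldots,k-1$, add coordinate $i_{l-1}$ to coordinate $i_l$. Then add $c$ times coordinate $i_{k-1}$ to coordinate $j$, and undo the first $k-1$ additions in reverse order. The net effect of these $2k-1$ operations is to add $c(x_{i_0}+\cdots+x_{i_{k-1}})$ to $x_j$. If $k\ge2$, repeat with the path $i_1,\ldots,i_k$ and the coefficient $-c$. Thus any addition $x_j\gets x_j+cx_i$ costs at most $4r-1$ operations.

A non-zero matrix acquires a non-zero top left entry after at most one column addition and one row addition. At most $2(r-1)$ further additions clear the rest of its first row and column. Recursing, at most $2r^2$ additions make any matrix diagonal. Every matrix is therefore a product of at most $2r^2$ additions and one diagonal matrix, and $2r^2(4r-1)+1\le8r^3$. \qed
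\end{proof}

\section{Problem Formulation}
\label{sec:problem}
This section defines linear networks, the two versions of the training problem, and the measures of size that we bound.

\subsection{Linear Networks}
\begin{definition}[Linear network]
A \emph{network} is a finite acyclic digraph $G=(V,E)$, with parallel edges allowed, together with distinct \emph{inputs} $s_1,\ldots,s_p$ of in-degree zero and \emph{outputs} $o_1,\ldots,o_q$ of out-degree zero. The other vertices are \emph{hidden}. With weights $\theta\in\F^E$, the network computes the matrix $M_G(\theta)\in\F^{q\times p}$ given by
\[
 M_G(\theta)_{ji}=\sum_{\text{paths }\pi\text{ from }s_i\text{ to }o_j}\ \prod_{e\in\pi}\theta_e .
\]
Its \emph{function space} is $\cF(G)=\{M_G(\theta):\theta\in\F^E\}$.
\end{definition}
This is the map obtained when every non-input neuron outputs the weighted sum of the values of its in-neighbours. The field is $\R$ unless stated otherwise, and throughout we put
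\[
 w:=pq .
\]

\subsection{Training}
Given rational data $(x_1,y_1),\ldots,(x_N,y_N)\in\R^p\times\R^q$, let
\[
 \cL(M)=\sum_{i=1}^N\|Mx_i-y_i\|_2^2,\qquad \OPT=\inf_{M\in\cF(G)}\cL(M).
\]
\begin{definition}[Training, optimization version]
\label{def:opt}
Given $G$, the data and a rational $\varepsilon>0$, find rational weights $\theta$ with $\cL(M_G(\theta))\le\OPT+\varepsilon$.
\end{definition}
\begin{definition}[Training, decision version]
\label{def:dec}
Given $G$, the data and a rational $\gamma$, decide whether some $\theta\in\R^E$ satisfies $\cL(M_G(\theta))\le\gamma$.
\end{definition}
We write $|I|$ for the bit length of an instance, including $\varepsilon$ or $\gamma$. The two versions differ because $\cF(G)$ need not be closed. For example, the products of a lower and an upper triangular $2\times2$ matrix are dense, but they omit the matrix that swaps the two coordinates~\cite{le}. The Euclidean closure of $\cF(G)$ is denoted by $\overline{\cF}(G)$.

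\begin{remark}[Biases]
If the non-input neurons have biases, the network computes exactly the maps $x\mapsto Mx+c$ with $M\in\cF(G)$ and $c\in\R^q$. For a given $M$ the best offset is $\bar y-M\bar x$, where $\bar x,\bar y$ are the sample means. Centering the data thus reduces training with biases to the problems above.
\end{remark}

\subsection{Threads, Cores and Width}
A \emph{subnetwork} is obtained by deleting edges and isolated hidden vertices. Its function space is contained in that of the network, since weights may be zero. A network is \emph{trim} if every edge and every hidden vertex lies on an input--output path. Deleting all other edges and hidden vertices gives the subnetwork $\mathrm{trim}(G)$, which has the same function space.

\begin{definition}[Threads, core and width]
A \emph{thread} of a trim network is a maximal path with at least one edge whose internal vertices have in-degree and out-degree one. The \emph{core} is the network obtained by replacing each thread by a single edge. The \emph{width} of an acyclic digraph is the size of its largest antichain.
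\end{definition}
The threads partition the edges, and the computed matrix depends only on the product of the weights along each thread. So a trim network and its core have the same function space. To \emph{lift} weights from the core, put each weight on the first edge of its thread and put $1$ on the remaining edges.

\section{NP-Hardness with One Unbounded Dimension}
\label{sec:hard}
We first show that neither dimension alone controls the complexity. The exact-fitting hardness of~\cite{akm} does not by itself apply to the optimization version, because function spaces need not be closed. We therefore give a reduction with a gap.

\begin{theorem}[Three inputs or three outputs]
\label{thm:hard}
For networks with one hidden layer and $p=3$, it is NP-hard to distinguish instances that admit weights of loss zero from instances with $\OPT\ge1/300$. The same holds with $q=3$ in place of $p=3$.
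\end{theorem}
\begin{proof}
Indices $k$ are taken modulo $3$. We reduce from 3-SAT in which the variables form three classes and every clause has one literal from each class. To bring a formula into this form, replace each variable $x$ by copies $x^1,x^2,x^3$, one per class, and use the $k$th copy in the $k$th position of each clause. Then add the clauses $\neg x^k\vee x^{k+1}\vee y$ and $\neg x^k\vee x^{k+1}\vee\neg y$, where $y$ is a fresh variable of class $k+2$.

\emph{Construction.} Every hidden neuron is joined to all three inputs, and we identify it with its incoming weight vector in $\R^3$. Every output has a target row in $\R^3$. The data points are the standard basis vectors $\be_1,\be_2,\be_3$, labelled so that the loss is the sum of the squared distances between the rows of $M$ and their targets. For $s=\pm1$ let $d_k^s=\be_{k+2}+s\,\be_{k+1}$.
\begin{enumerate}
 \item For each $k$, create a hidden neuron $\alpha_k$ and an output with in-neighbour $\alpha_k$ and target $\be_k$.
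 \item For each variable of class $k$, create a hidden neuron $u$ and an output with in-neighbours $u,\alpha_{k+1}$ and target $\be_{k+2}$.
 \item For each clause, create a hidden neuron $c$. For each of its literals, with sign $s$ and variable neuron $u$ of class $k$, create an output with in-neighbours $c,u$ and target $d_k^s$.
\end{enumerate}

$(\Rightarrow)$ Given a satisfying assignment, set $\alpha_k=\be_k$, and set $u=d_k^{+1}$ or $d_k^{-1}$ according as the variable is true or false. For each clause set $c=\be_k$, where $k$ is the class of a true literal. The target of that literal equals $u$. For a literal of another class $k'$, the vectors $c$ and $u$ span $\be_{k'}^\perp$, which contains the target. The targets in items 1 and 2 also lie in the required spans. So loss zero is attained.

$(\Leftarrow)$ Suppose some weights have loss $\eta^2<1/300$. We may take all hidden vectors to have unit length, by rescaling; a zero vector is replaced by any unit vector with zero outgoing weights. Each row is within $\eta$ of its target. Hence, after changes of sign, $\|\alpha_k-\be_k\|\le2\eta$. Also, an output with in-neighbours $v,v'$ and target $d$ satisfies $|\det(v,v',d)|\le\eta$. For a variable neuron $u$ of class $k$, item 2 gives
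\[
 |u_k|=|\det(u,\be_{k+1},\be_{k+2})|\le3\eta .
\]
For each clause choose $k$ with $|c_k|\ge1/2$, and select its literal of class $k$, with neuron $u$ and sign $s$. Then
\[
 |c_k|\,|u_{k+1}-s\,u_{k+2}|=|\det(c,\,u-u_k\be_k,\,d_k^s)|\le\eta+3\sqrt2\,\eta\le6\eta ,
\]
so $|u_{k+1}-s\,u_{k+2}|\le12\eta$. If a variable were selected with both signs, then $|u_{k+1}|,|u_{k+2}|\le12\eta$ and $1=\|u\|^2\le297\eta^2$, a contradiction. The selected literals are therefore consistent, and they satisfy the formula.

For $q=3$, reverse every edge, which transposes the function space, and transpose the target matrix. With the standard basis as data, the loss is again the squared Frobenius distance to the target. \qed
\end{proof}

\section{Reducing the Width}
\label{sec:width}
This section shows that an antichain with more than $w$ edges contains a redundant edge. The edge may depend on the matrix to be computed, but one choice works for almost all weights.

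\begin{lemma}[Width reduction]
\label{lem:width}
Let $C$ be an antichain of $G$ with $w+1$ edges.
\begin{enumerate}
 \item[(i)] Over any field, for every $M\in\cF(G)$ there is an edge $e\in C$ with $M\in\cF(G-e)$.
 \item[(ii)] Over $\R$, a randomized algorithm running in time polynomial in $|V|+|E|+\log(1/\delta)$ returns an edge $e\in C$ such that $\overline{\cF}(G-e)=\overline{\cF}(G)$ with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta'$ denote the weights outside $C$. No path contains two edges of $C$, so
\begin{equation}
 M_G(\theta)=M_0(\theta')+\sum_{e\in C}\theta_e\,J_e(\theta'),
 \label{eq:affine}
\end{equation}
where the entries of $M_0$ and $J_e$ are polynomials of degree at most $|E|$.

(i) Fix weights that compute $M$. The $w+1$ matrices $J_e(\theta')$ lie in a space of dimension $w$, so $J_e=\sum_{e'\in C\setminus\{e\}}\lambda_{e'}J_{e'}$ at $\theta'$ for some $e$. Add $\lambda_{e'}\theta_e$ to each $\theta_{e'}$, and then set $\theta_e=0$. By~\eqref{eq:affine} the matrix is unchanged.

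(ii) Let $J(\theta')$ be the $w\times(w+1)$ matrix whose columns are the $J_e(\theta')$, and let $\rho$ be its maximum rank over real $\theta'$. Draw the coordinates of $\theta'$ uniformly from $[\Lambda]$, where $\Lambda$ is the least power of two that is at least $w|E|/\delta$. Compute a column basis $C_0\subseteq C$ of $J$ at this point, and return any $e\in C\setminus C_0$.

Each $J_e$ is the outer product of the path sums from the head of $e$ to the outputs and the path sums from the inputs to its tail. These are obtained by one backward and one forward pass, on integers of $O(|E|\log(2\Lambda))$ bits. The running time is therefore polynomial.

Some $\rho\times\rho$ minor of $J$ is a non-zero polynomial of degree at most $w|E|$. So $|C_0|=\rho$ with probability at least $1-\delta$. In that case some $\rho\times\rho$ minor $\Delta$ in the columns $C_0$ is a non-zero polynomial. At every real $\theta'$ with $\Delta(\theta')\ne0$, the columns $C_0$ span all columns, and the substitution in (i) gives $M_G(\theta)\in\cF(G-e)$. Such weights are dense and $M_G$ is continuous, so $\cF(G)\subseteq\overline{\cF}(G-e)$. The reverse inclusion of the closures holds for every subnetwork. \qed
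\end{proof}

\section{Reducing the Depth}
\label{sec:depth}
This section proves that a narrow network with many threads has an edge whose removal changes nothing in its function space. The argument works over every field. Define
\begin{equation}
 m=8w^{2w+3}+3,\qquad K=5wm,\qquad \kappa(w)=2wK^{2w}=2^{O(w^2\log(2w))}.
 \label{eq:constants}
\end{equation}

\begin{proposition}[Depth reduction]
\label{prop:depth}
Let $G$ be a trim network of width at most $w$ with more than $\kappa(w)$ threads. In deterministic polynomial time one can find an edge $e$ such that $\cF(G-e)=\cF(G)$ over every field.
\end{proposition}
We fix such a network for the rest of the section. Isolated inputs and outputs only contribute zero columns and rows, so we disregard them.

\subsection{The Time-Expanded Network}
Let $v_1,\ldots,v_n$ be the hidden vertices in topological order. Place the inputs in layer $0$, the vertex $v_t$ in layer $t$, and the outputs in layer $n+1$. The \emph{time-expanded network} $\widehat G$ is obtained by subdividing each edge with one new vertex in every layer that it skips. Subdivision preserves trimness, the function space, the width and the number of threads. The edges from layer $t-1$ to layer $t$ form \emph{step} $t$. Every step is an antichain, so it has at most $w$ edges.

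\begin{definition}[Strip]
For $\sigma<\tau$, a \emph{strip} on $[\sigma,\tau]$ is a non-empty union $S$ of weakly connected components of the subgraph of $\widehat G$ induced by layers $\sigma,\ldots,\tau$. A \emph{crossing path} of $S$ is a path in $S$ from layer $\sigma$ to layer $\tau$. A step is \emph{active} in $S$ if two edges of $S$ in that step share an endpoint. We write $\ell(S)$ for the number of active steps and $r(S)$ for the maximum number of vertex-disjoint crossing paths, and we put
\[
 \varphi(S)=2\width(S)-r(S).
\]
\end{definition}

\begin{lemma}[Properties of strips]
\label{lem:strips}
Let $S$ be a strip.
\begin{enumerate}
 \item[(i)] $1\le r(S)\le\width(S)\le w$, and hence $1\le\varphi(S)\le2w$.
 \item[(ii)] The restriction $S'$ of $S$ to a non-empty interval of its steps is a strip with $\width(S')\le\width(S)$ and $r(S')\ge r(S)$.
 \item[(iii)] If $S$ is the disjoint union of strips $S'$ and $S''$ on the same interval, then $\varphi(S)=\varphi(S')+\varphi(S'')$ and $\ell(S)\le\ell(S')+\ell(S'')$.
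\end{enumerate}
\end{lemma}
\begin{proof}
Since $\widehat G$ is trim, every vertex of $S$ lies on a crossing path of $S$. A path of $\widehat G$ between two vertices of $S$ stays in $S$. So a set of edges of $S$ is an antichain of $S$ exactly when it is an antichain of $\widehat G$. The first edges of disjoint crossing paths form an antichain, which gives (i). Disjoint crossing paths restrict to disjoint crossing paths, which gives (ii). For (iii), both $\width$ and $r$ add over disjoint unions, and two edges with a common endpoint belong to the same part. \qed
\end{proof}

The \emph{transfer matrix} $T_S(\theta)$ has a column for each vertex of $S$ in layer $\sigma$ and a row for each vertex of $S$ in layer $\tau$. Its entries are the corresponding sums of path weights. The matrix $M_{\widehat G}(\theta)$ is the product of the path-sum matrices from layer $0$ to $\sigma$, from $\sigma$ to $\tau$, and from $\tau$ to $n+1$. The middle factor is block diagonal, with $T_S(\theta)$ as a block. Hence the weights in $S$ affect $M_{\widehat G}(\theta)$ only through $T_S(\theta)$.

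\subsection{Saturated Strips}
Let $S$ be a strip and $r=r(S)$. Fix vertex-disjoint crossing paths $P_1,\ldots,P_r$, which we call \emph{lines}. Partition the steps of $S$ into $m$ consecutive non-empty intervals, and call the restrictions $S_1,\ldots,S_m$ of $S$ its \emph{blocks}. Consecutive blocks share a layer but no edge.

For $i\ne j$, a \emph{bridge} from $i$ to $j$ is a path from a vertex of $P_i$ to a vertex of $P_j$ whose internal vertices lie on no line. The \emph{bridge digraph} of a block has vertex set $[r]$, and has the arc $(i,j)$ if the block contains a bridge from $i$ to $j$.

\begin{definition}[Saturated strip]
A strip, with a choice of lines and blocks, is \emph{saturated} if every block $S_k$ has an active step, satisfies $r(S_k)=r$, and has a strongly connected bridge digraph. A digraph on one vertex counts as strongly connected.
\end{definition}

\begin{lemma}[A redundant edge]
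\label{lem:saturated}
Let $S$ be saturated. Then $S_2$ contains an edge $\hat e$ that lies on no line, and $\cF(\widehat G-\hat e)=\cF(\widehat G)$ for every such edge.
\end{lemma}
\begin{proof}
The line edges in any one step are pairwise disjoint, so an active step of $S_2$ contains an edge on no line. Fix any weights $\theta$. It suffices to construct weights $\theta^*$ on $S$ that vanish on all non-line edges of $S_2$ and satisfy $T_S(\theta^*)=T_S(\theta)$.

\emph{Separators.} By Menger's theorem, there is a set $A$ of $r$ vertices of $S_1$ that meets all crossing paths of $S_1$, and there is such a set $B$ for $S_m$. Each line $P_i$ then contains exactly one vertex $a_i\in A$ and exactly one vertex $b_i\in B$.

Call a vertex of $S_1$ \emph{early} if it is reached from the first layer of $S_1$ by a path disjoint from $A$. No vertex in the last layer of $S_1$ is early. No vertex of $P_i$ at or after $a_i$ is early: the vertex $a_i$ lies in $A$, and from a later early vertex we could continue along $P_i$ to obtain a crossing path of $S_1$ that avoids $A$. Let $E^-$ be the set of edges with an early tail; these all lie in $S_1$.

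Symmetrically, call a vertex of $S_m$ \emph{late} if it reaches the last layer of $S_m$ by a path disjoint from $B$. No vertex of $P_i$ at or before $b_i$ is late. Let $E^+$ be the set of edges with a late head; these all lie in $S_m$.

\emph{Factorization.} Split each crossing path of $S$ at its first vertex in $A$ and at its last vertex in $B$. This gives
\begin{equation}
 T_S(\theta)=T^+(\theta)\,X(\theta)\,T^-(\theta).
 \label{eq:factor}
\end{equation}
Here $T^-$ sums the paths from the first layer to $A$ that meet $A$ only in their last vertex, and $T^+$ sums the paths from $B$ to the last layer that meet $B$ only in their first vertex. A path without edges has weight $1$. The entry $X_{ji}$ of the $r\times r$ matrix $X$ sums \emph{all} paths from $a_i$ to $b_j$, including those that visit other vertices of $A$ or $B$. The matrix $T^-$ depends only on the weights in $E^-$, and $T^+$ only on those in $E^+$.

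\emph{A common digraph.} The bridge digraph of each block contains a spanning out-tree and a spanning in-tree rooted at $1$, and their union is strongly connected. There are at most $r^{2r}\le w^{2w}$ such pairs of trees. Among the $8w^{2w+3}$ blocks $S_3,\ldots,S_{m-1}$, at least $8w^3\ge8r^3$ therefore have bridge digraphs that contain one and the same strongly connected digraph $\Gamma$ on $[r]$. By Lemma~\ref{lem:generation}, $X(\theta)$ is a product of at most $8r^3$ $\Gamma$-operations. Assign these operations, in the order in which they are applied, to distinct blocks of this family.

\emph{New weights.} Let $\theta^*=\theta$ on $E^-\cup E^+$. Put weight $1$ on each $P_i$ between $a_i$ and $b_i$; as shown above, these edges are not in $E^-\cup E^+$. Put weight $0$ on all other edges of $S$. Then modify the blocks that were assigned an operation.
\begin{enumerate}
 \item For a diagonal matrix, give one edge of $P_i$ in the block the $i$th diagonal entry as its weight, for each $i$.
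 \item For $x_j\gets x_j+cx_i$, choose a bridge from $i$ to $j$ in the block. Give its first edge weight $c$ and its other edges weight $1$.
\end{enumerate}
In each of $S_2,\ldots,S_{m-1}$, a crossing path of non-zero weight either follows a line or, in case 2, follows $P_i$, the bridge and $P_j$. So the block acts on the $r$ lines as its assigned operation, or as the identity if it has none.

A path of non-zero weight from $a_i$ to $b_j$ follows $P_i$ within $S_1$, because the vertices of $P_i$ from $a_i$ onwards are not early. Tracing it backwards from $b_j$ shows in the same way that it follows $P_j$ within $S_m$. Hence $X(\theta^*)$ is the product of the assigned operations, which is $X(\theta)$. The matrices $T^\pm$ are unchanged, so~\eqref{eq:factor} gives $T_S(\theta^*)=T_S(\theta)$. No operation was assigned to $S_2$, so $\theta^*$ vanishes on its non-line edges. \qed
\end{proof}

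\subsection{Finding a Saturated Strip}
If a block violates saturation, then it has more disjoint crossing paths than the strip, or a long part of it is disconnected. Either outcome lowers $\varphi$.

\begin{lemma}[Existence of a saturated strip]
\label{lem:find}
If $\ell(\widehat G)\ge K^{2w}$, then a saturated strip exists and can be found in polynomial time.
\end{lemma}
\begin{proof}
We maintain a strip $S$ and an integer $h$ such that
\begin{equation}
 \varphi(S)\le h\qquad\text{and}\qquad\ell(S)\ge K^h .
 \label{eq:invariant}
\end{equation}
Initially $S=\widehat G$ and $h=2w$. By Lemma~\ref{lem:strips}(i), condition~\eqref{eq:invariant} implies $h\ge1$. Choose $r=r(S)$ lines, and divide $S$ into $m$ blocks with at least $K^h/m=5wK^{h-1}$ active steps each. If the result is saturated, stop. Otherwise one of two cases applies, and in each we find a strip that satisfies~\eqref{eq:invariant} with $h-1$.

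\emph{Case 1: some block has $r(S_k)>r$.} By Lemma~\ref{lem:strips}(ii), $\varphi(S_k)\le h-1$, and we continue with $S_k$.

\emph{Case 2: the bridge digraph of some block $S_k$ is not strongly connected.} Choose a non-empty proper subset $D\subset[r]$ that no arc leaves. Let $Z$ be the set of vertices reachable within $S_k$ from the lines indexed by $D$, including the vertices of these lines. Then $Z$ meets no other line, because a shortest path from a line in $D$ to a line outside $D$ would be a bridge.

No edge of $S_k$ leaves $Z$, so no path of $S_k$ enters $Z$ twice. The edges that enter $Z$ thus form an antichain, and they occupy at most $w$ steps. The other steps of $S_k$ form at most $w+1$ intervals, which together contain at least
\[
 5wK^{h-1}-w\ \ge\ 2(w+1)K^{h-1}
\]
active steps. One of these intervals has at least $2K^{h-1}$ active steps. On it, no edge joins $Z$ to its complement, and both contain a line. The restriction of $S$ to this interval is therefore a disjoint union of two strips $S'$ and $S''$. By Lemma~\ref{lem:strips}, $\varphi(S')+\varphi(S'')\le h$ and both terms are positive, so both are at most $h-1$. One of the two strips has at least $K^{h-1}$ active steps, and we continue with it.

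Since $h$ cannot reach $0$, the process stops within $2w$ rounds. Each round performs a polynomial number of flow and reachability computations in $\widehat G$, which has $O(|V||E|)$ edges; note that $m\le\ell(\widehat G)\le n+1$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:depth}]
A thread of $\widehat G$ starts at an input, at a vertex of out-degree at least two, or at a vertex of in-degree at least two. Its first edge accordingly lies in step $1$, in an active step, or in the step after an active step. Each step has at most $w$ edges, so there are at most $w(2\ell(\widehat G)+1)$ threads. As there are more than $2wK^{2w}$ threads, we get $\ell(\widehat G)\ge K^{2w}$.

Lemmas~\ref{lem:find} and~\ref{lem:saturated} now yield an edge $\hat e$, chosen without reference to the field, with $\cF(\widehat G-\hat e)=\cF(\widehat G)$. If $e$ is the edge of $G$ whose subdivision contains $\hat e$, then $\cF(G-e)=\cF(\widehat G-\hat e)=\cF(G)$. \qed
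\end{proof}

\section{Subnetworks with Bounded Cores}
\label{sec:cores}
This section combines the two reductions. Call a subnetwork \emph{small} if it is trim, has width at most $w$, and has at most $\kappa(w)$ threads.

\begin{theorem}[Exact representation]
\label{thm:exactcore}
Over every field, $\cF(G)$ is the union of $\cF(H)$ over the small subnetworks $H$ of $G$.
\end{theorem}
\begin{proof}
Given $M\in\cF(G)$, let $H$ be a trim subnetwork with $M\in\cF(H)$ and with as few edges as possible. By Lemma~\ref{lem:width}(i), its width is at most $w$. By Proposition~\ref{prop:depth}, it has at most $\kappa(w)$ threads. \qed
\end{proof}

\begin{theorem}[One subnetwork for all data]
\label{thm:onecore}
A randomized algorithm running in time polynomial in $|V|+|E|+\log(1/\delta)$ returns a small subnetwork $H$ of $G$ such that, with probability at least $1-\delta$,
\[
 \overline{\cF}(H)=\overline{\cF}(G).
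\]
The polynomial does not depend on $p$ or $q$.
\end{theorem}
\begin{proof}
Start with $H=\mathrm{trim}(G)$. If $H$ has an antichain of $w+1$ edges, choose an edge by Lemma~\ref{lem:width}(ii), with error probability $\delta/|E|$. Otherwise, if $H$ has more than $\kappa(w)$ threads, choose an edge by Proposition~\ref{prop:depth}. Delete the chosen edge, trim, and repeat until $H$ is small. There are at most $|E|$ deletions, and by a union bound all of them preserve the closure with probability at least $1-\delta$. Each iteration takes polynomial time, since $w\le|V|^2$ and $\kappa(w)$ has polynomially many bits. \qed
\end{proof}

\begin{remark}[Interpretation]
The subnetwork in Theorem~\ref{thm:onecore} is computed from the architecture alone. After retraining, it has the same infimum as $G$ for every data set and every loss that is a continuous function of the computed matrix. The width bound in both theorems is optimal, as the complete bipartite network without hidden neurons shows. Theorem~\ref{thm:exactcore} also implies that, for given $p$ and $q$, only finitely many sets occur as function spaces.
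\end{remark}

\section{The Training Algorithms}
\label{sec:algorithm}
This section turns the two structural theorems into algorithms. For a small subnetwork $H$, let $P_H(z)$ be the loss as a function of the weights $z$ of its core. Each entry of the computed matrix is a sum of at most $2^{\kappa(w)}$ multilinear monomials. So $P_H$ is a non-negative polynomial in at most $\kappa(w)$ variables, of degree at most $2\kappa(w)$, with rational coefficients of bit length $|I|^{O(1)}+O(\kappa(w))$. Below, $f$ denotes a computable function.

\subsection{The Optimization Version}
\begin{algorithm}[ht]
\caption{Prune and train}
\label{alg:train}
\begin{algorithmic}[1]
\REQUIRE network $G$; data; accuracy $\varepsilon$
\ENSURE a number $\mu$ and rational weights $\theta$
\STATE compute a small subnetwork $H$ by Theorem~\ref{thm:onecore}, with $\delta=2^{-|I|}$
\STATE $\mu\gets\inf_zP_H(z)$ \COMMENT{Proposition~\ref{prop:cad}(a)}
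\STATE choose a rational $\gamma$ with $\mu<\gamma\le\mu+\varepsilon$
\STATE find a rational $z$ with $P_H(z)<\gamma$ \COMMENT{Proposition~\ref{prop:cad}(c)}
\STATE lift $z$ to weights $\theta$ on $H$, and set $\theta=0$ outside $H$
\STATE \textbf{return} $\mu,\theta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[FPT in the dimensions]
\label{thm:fpt}
Algorithm~\ref{alg:train} runs in time $f(pq)\,|I|^{O(1)}$, with an absolute constant in the exponent. With probability at least $1-2^{-|I|}$, it returns $\mu=\OPT$ and weights with $\cL(M_G(\theta))\le\OPT+\varepsilon$.
\end{theorem}
\begin{proof}
Line 1 takes polynomial time. Line 3 refines the isolating interval of $\mu$, in time polynomial in the length of its representation and in $\log(1/\varepsilon)$. The bounds on $P_H$ and Proposition~\ref{prop:cad} give the stated time for lines 2 and 4. The point in line 4 exists because $\gamma>\mu$, and lifting preserves its loss. If line 1 succeeds, then $\overline{\cF}(H)=\overline{\cF}(G)$, and continuity of $\cL$ gives $\mu=\OPT$. \qed
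\end{proof}

\subsection{The Decision Version}
Theorem~\ref{thm:fpt} also solves the decision version unless $\gamma=\OPT$. To cover this case, and to avoid randomness, we list the cores of all small subnetworks. The procedure is a sweep along a topological order, in the manner of~\cite{fhw}.

\begin{lemma}[Listing the cores]
\label{lem:list}
In deterministic time $f(w)(|E|+1)^{2w}(|V|+|E|)^{O(1)}$ one can compute a list of trim subnetworks of $G$ with the following properties. Each has at most $\kappa(w)$ threads, their number is bounded by a computable function of $w$, and every small subnetwork has the same core as a listed one, up to renaming hidden vertices and edges.
\end{lemma}
\begin{proof}
Let $v_1,\ldots,v_n$ be the hidden vertices in topological order. In stage $0$, choose a set of edges leaving the inputs. In stage $t\ge1$, choose a non-empty set of edges leaving $v_t$ if some chosen edge enters $v_t$, and choose nothing otherwise. The edge sets obtained by completing stage $n$ are exactly those of the trim subnetworks.

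After stage $t$, call a chosen edge \emph{open} if its head is not among $v_1,\ldots,v_t$. The \emph{signature} of the partial choice is obtained as follows. Redirect each open edge to a new end vertex labelled with the name of that edge. Suppress the hidden vertices of in-degree and out-degree one, delete the isolated hidden vertices, and forget all names except those of the inputs and the new end vertices. The signature determines the available choices in the next stage, and together with a choice it determines the next signature. After stage $n$ it determines the core.

At each stage, keep one partial choice for every reachable signature that has at most $w$ open edges and at most $\kappa(w)$ edges. A small subnetwork respects these limits at every stage: its open edges form an antichain, and the edges of its signature represent initial parts of distinct threads. By induction on the stage, its signatures are all retained.

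The number of signatures is at most $(|E|+1)^w$ times a computable function of $w$. Each has at most $(|E|+1)^w$ extensions within the limits, and signatures can be put in canonical form by trying all orderings of their vertices. At the end, keep one subnetwork for each core. \qed
\end{proof}

\begin{theorem}[Exact training in fixed dimension]
\label{thm:decision}
The decision version can be solved deterministically in time $f(pq)\,(|E|+1)^{2pq}\,|I|^{O(1)}$. On a positive instance, the algorithm returns real algebraic weights of loss at most $\gamma$. The optimization version can be solved deterministically within the same bound. In particular, both versions take polynomial time for all fixed $p$ and $q$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:exactcore}, $\cF(G)$ is the union of $\cF(H)$ over the subnetworks $H$ listed by Lemma~\ref{lem:list}. The bounds on $P_H$ use only the number of threads, so they hold for each of these. Apply Proposition~\ref{prop:cad}(b) to every $P_H$, and lift a solution if one is found. For the optimization version, run lines 2--5 of Algorithm~\ref{alg:train} on every listed $H$ and return the weights of least loss. \qed
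\end{proof}

\begin{remark}[Scope of the guarantees]
The function $f$ is very large, so the theorems classify the problem without giving a practical training method. They concern independent, unconstrained weights. Weight sharing and penalties on individual weights are not covered, because the reductions change the weights.
\end{remark}

\subsection{Open Problems}
\begin{problem}[Polynomial cores]
\label{op:poly}
Do Theorems~\ref{thm:exactcore} and~\ref{thm:onecore} hold with $\kappa$ replaced by a polynomial?
\end{problem}
\begin{problem}[Attainment]
\label{op:attain}
Is it fixed-parameter tractable in $pq$ to decide whether $\OPT$ is attained?
\end{problem}
The obstacle in Problem~\ref{op:attain} lies in the width reduction. Proposition~\ref{prop:depth} preserves the function space exactly, whereas Lemma~\ref{lem:width}(ii) may lose matrices that are computed only by non-generic weights.

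\section{Conclusions}
\label{sec:conclusions}
Linear networks of arbitrary architecture can be trained in polynomial time when the input and output dimensions are fixed (Theorem~\ref{thm:decision}). With randomization, computing the optimal loss and weights of any prescribed accuracy is fixed-parameter tractable in these dimensions (Theorem~\ref{thm:fpt}). Neither statement extends to a bound on only one dimension, under standard complexity assumptions (Theorem~\ref{thm:hard}). Both algorithms rest on the fact that the number of effective weights a linear network needs is bounded in terms of the size of the matrix it computes (Theorems~\ref{thm:exactcore} and~\ref{thm:onecore}). The best such bound, and the parameterized complexity of attainment, remain to be determined (Problems~\ref{op:poly} and~\ref{op:attain}).

\end{document}
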